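# Sharp Recurrence Times for Multi-Equilibrium Switched DAEs under Stochastic AI Inference Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shenoy et al. model a transmission system serving AI inference workloads as a switched affine differential-algebraic equation (DAE) with i.i.d. modes and a random timer that may run late. They prove that a neighborhood of the mode equilibria is uniformly globally recurrent, with a radius set by the equilibrium mismatch. We show that under their Lyapunov hypotheses every radius $\varepsilon>0$ works. If the slowest poles of each mode are semisimple, and one of them is excited by every incoming switch, the worst-case mean number of jumps needed has exact order $\varepsilon^{-\kappa}$ for an explicit $\kappa$. For the transmission model, with simple poles excited by every switch and regular dwell-time densities, we give upper and lower bounds that are uniform in the radius and the permitted timer delay. They match for every two-mode workload, and for a single data center whose most persistent mode is decode. In the latter case the exponent without delay is a Kaplan–Yorke dimension, at most the number of differential states. Any fixed positive delay allowance changes it to $\kappa$, which grows without bound as switching becomes faster.

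**Index Terms:** Switched systems, differential-algebraic equations, stochastic hybrid systems, recurrence, data centers.

## I. Introduction

GPU clusters that serve inference requests move at random among prefill, decode and idle phases, and each phase pulls the grid toward a different operating point. Shenoy et al. [1] describe this by a switched affine DAE, written as a stochastic hybrid system in the sense of Teel [2]. Their main stochastic result [1, Thm. 3] is that the state recurrently comes within any distance larger than $r(\alpha_\Gamma)$ of the active equilibrium, where $\alpha_\Gamma$ measures the mismatch between equilibria. This leaves open how small the radius can be and how long a smaller radius takes to reach.

The closest earlier work concerns randomly switched ODEs with exponential dwell times. Accessibility and minorization arguments give qualitative recurrence and ergodicity [3], [4]. In one dimension, the asymptotics of the invariant density at an equilibrium are known [5]. For two planar modes with a common diagonal matrix, there are conditions for the density to be bounded or singular [6]. In higher dimensions, fast switching yields regular densities [7]. These works do not treat timers that can be delayed in response to the state, which the model of [1] permits. Even without delays, we know of no result giving the order of the hitting time in general dimension.

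This paper makes three contributions.

1. Under the hypotheses of [1, Thm. 3], we reduce the recurrence radius to zero.
2. For mode-dependent DAEs whose slowest poles satisfy a nondegeneracy condition, we prove matching upper and lower bounds on the worst-case recurrence time.
3. For the transmission model, under Assumption 2 below, we bound the recurrence time as a function of both the radius and the permitted delay. The bounds match whenever the workload has a dominant mode (Definition 2). They show that an arbitrarily small delay allowance can raise the exponent by an arbitrarily large amount.

Section II fixes the hybrid model and Section III specializes it to the grid. Sections IV and V treat arbitrary and bounded delays, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\mathbb B$ for the unit ball, $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$. Throughout, $\ell=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line. They may depend on the system, but not on $\varepsilon$ or on the delay allowance $\delta$. Estimates are asserted for sufficiently small $\varepsilon$, and $f\asymp g$ means $cg\le f\le Cg$.

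### B. Stochastic Hybrid Model

Let $\mathcal Q$ be a finite set of at least two modes. Each mode is a regular affine DAE of index at most one with a unique equilibrium $\xi_q^*$. The error $z=\xi-\xi_q^*$ lies in a subspace $\mathcal V_q$. The model of [1, Sec. V] is

$$
\begin{aligned}
&\dot z=F_qz,\quad \dot\tau\in[-1/\tau_d,0], &&\tau\in[0,N_0],\\
&(z,q,\tau)^+=(L_{v_1}z+\Delta_{q,v_1},\,v_1,\,v_2), &&\tau=0.
\end{aligned}\tag{1}
$$

Here $F_q$ acts on $\mathcal V_q$, $L_r$ is a projector onto $\mathcal V_r$, and $\Delta_{q,r}\in\mathcal V_r$ is the projected equilibrium mismatch. Since $\Delta_{q,q}=0$, a jump that repeats the mode leaves $z$ unchanged.

Write $(q_k,T_k)=(v_{1,k},\tau_dv_{2,k})$ for the $k$th draw. The draws are i.i.d., with $p_q=\mathbb P(q_k=q)>0$ and $0<T_k\le\bar T:=\tau_dN_0$. The first $k$ draws generate the $\sigma$-algebra $\mathcal F_k$.

The timer may slow down or rest at zero. Maximal solutions therefore correspond to choices of $\mathcal F_k$-measurable *delays* $\delta_k\in[0,\infty]$, with the $k$th flow interval lasting $T_k+\delta_k$. For $k=0$ we put $T_0=\tau_d\tau(0,0)$.

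A *run* is a maximal string of consecutive flow intervals in one mode. Its *nominal duration* is the sum of its $T_k$. Let $\chi_q>0$ be the unique solution of

$$p_q\,\mathbb E\big[e^{\chi_qT_1}\mid q_1=q\big]=1.\tag{2}$$

Nominal run durations in mode $q$ have tails of order $e^{-\chi_qs}$ (Lemma 1). A mode that minimizes $\chi_q$ is called *most persistent*. For a fixed law of $(v_1,v_2)$, each $\chi_q$ is proportional to $1/\tau_d$.

### C. Recurrence Times

Let $\mathcal O_\varepsilon=\{(z,q,\tau):|z|<\varepsilon\}$. This set is *uniformly globally recurrent* (UGR) if the probability of visiting it by hybrid time $t+j\le s$ tends to one as $s\to\infty$, uniformly over maximal solutions starting in any bounded set.

**Definition 1.** Let $J_\varepsilon$ be the number of jumps before the first visit to $\mathcal O_\varepsilon$. Fix a sufficiently large $R$, on which constants may depend. The *recurrence time* is

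$$\mathsf H(\varepsilon,\delta)=\sup\big\{\mathbb E J_\varepsilon:\ |z(0,0)|\le R,\ \ \delta_k\le\delta\text{ for all }k\big\}.$$

The model of [1] has $\delta=\infty$, and a punctual timer has $\delta=0$.

The following is [1, Assumption 5], with $\mu$ rescaled by $1/\bar T$.

**Assumption 1.** There are $\mu,\theta>0$, $\gamma\in(0,1)$ and $P_q\succ0$ such that, on each $\mathcal V_q$,

$$F_q^\top P_q+P_qF_q+\mu P_q\prec0,\qquad 
(1+\theta)\sum_r p_r\,\mathbb E[e^{-\mu T_1}\mid q_1=r]\,L_r^\top P_rL_r\preceq\gamma P_q .$$

## III. Power Transmission System with Inference Loads

The grid model of [1, Sec. III] is $E\dot\xi=A\xi+b_q$, with $E=\operatorname{blkdiag}(I,0)$ and $A_{22}$ invertible. Its differential variables $x\in\mathbb R^n$ are continuous across switches and satisfy

$$\dot x=F(x-x_q),\qquad F=A_{11}-A_{12}A_{22}^{-1}A_{21},\tag{3}$$

where $x_q$ is the equilibrium of mode $q$. The algebraic error is a fixed linear function of $x-x_q$. We may therefore take $z=x-x_q$, which only replaces the norm by an equivalent one. If $F$ is Hurwitz, Assumption 1 holds for every $\tau_d$, with a common $P_q$ and small $\mu$ and $\theta$.

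**Assumption 2.**

(a) $F$ is Hurwitz with distinct eigenvalues, and $(F,x_r-x_q)$ is controllable for all $r\ne q$.

(b) Given $q_1=q$, the time $T_1$ has a bounded density $f_q$ that is continuous and positive on an interval $(0,t_0)$.

For a single data center, the $x_q$ lie on a line in the order of their power levels, and the controllability condition is controllability from that load. The truncated exponential law of [1] satisfies (b), as does its truncated Gamma law when the shape is at least one.

Let $-a_1,\dots,-a_n$ be the real parts of the eigenvalues, with $0<a_1\le\dots\le a_n$. A real eigenvalue $-a$ with left eigenvector $w$ *exposes* mode $q$ if $w^\top(x_r-x_q)$ has the same sign for all $r\neq q$. Let $\beta_q$ be the least such $a$, with $\beta_q=\infty$ if there is none. Put

$$\chi=\min_q\chi_q,\qquad \beta=\max_q\beta_q .$$

**Definition 2.** A mode $q$ is *dominant* if $\chi_q=\chi$ and $\beta_q=\beta$.

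A dominant mode exists in each of these cases:

- There are two modes, since every real eigenvalue then exposes both.
- $F$ has no real eigenvalue.
- There is one data center and decode is most persistent. The decode power lies between the idle and prefill powers, so $\beta_{\tt dec}=\infty$.

## IV. Recurrence under Arbitrary Timer Delays

The first result concerns the general system (1). Its proof is in Appendix B.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\lambda_q>0$ satisfy $|e^{F_qt}|\le Ce^{-\lambda_qt}$ for $t\ge0$, and set $\kappa=\min_q\chi_q/\lambda_q$.*

*(a) The set $\mathcal O_\varepsilon$ is UGR for every $\varepsilon>0$, and $\mathsf H(\varepsilon,\infty)\le C\varepsilon^{-\kappa}$.*

*(b) Suppose also that each $F_q$ has a left eigenvector $w_q$, with eigenvalue of real part $-\lambda_q$, such that $w_q^*\Delta_{r,q}\ne0$ for all $r\ne q$. Then*

$$\mathsf H(\varepsilon,\infty)\asymp\varepsilon^{-\kappa}.$$

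*Moreover, one solution, independent of $\varepsilon$, has $J_\varepsilon\ge c\varepsilon^{-\kappa}$ with probability at least $1/2$.*

**Remark 1.** Part (a) replaces the radius $r(\alpha_\Gamma)$ of [1] by zero. Part (b) shows that no analysis can certify radius $\varepsilon$ with high probability over a horizon of smaller order than $\varepsilon^{-\kappa}$. The size of the equilibrium mismatch affects only the constants.

**Example 1.** In [1, Example 3], both modes decay at rate one, $p_1=p_2=1/2$, and $T_1$ is uniform on $[0.4,8]$. The parameters used there give $r(\alpha_\Gamma)\approx57$, while the equilibria are $3\sqrt2$ apart. Equation (2) reads $e^{8\chi}-e^{0.4\chi}=15.2\chi$, so $\chi\approx0.152$. Both mismatches are nonzero. Hence every radius is recurrent, and $\mathsf H(\varepsilon,\infty)\asymp\varepsilon^{-\chi}$.

## V. Recurrence of the Transmission System under Bounded Delays

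### A. A Two-Parameter Law

For system (3), define

$$v(\varepsilon,s)=\prod_{i=1}^n\min\{1,\varepsilon e^{a_is}\},\qquad
\Psi_{\chi,\beta}(\varepsilon,\delta)=\int_{\sigma}^\infty e^{-\chi s}\,v(\varepsilon,s)\,ds,\tag{4}$$

where

$$\sigma=\max\Big\{\frac{1}{a_1}\log_+\frac{\bar\delta}{\varepsilon},\ \frac{\ell}{\beta}\Big\},\qquad\bar\delta=\min\{\delta,1\}.\tag{5}$$

The next theorem is the main result. It is proved in Appendix C.

**Theorem 2.** *Suppose that Assumption 2 holds. Then, uniformly in $\delta\in[0,\infty]$,*

$$\frac{c}{\Psi_{\chi,\beta}(\varepsilon,\delta)}\ \le\ \mathsf H(\varepsilon,\delta)\ \le\ \min_{q}\frac{C}{\Psi_{\chi_q,\beta_q}(\varepsilon,\delta)}.$$

*In particular, if a dominant mode exists, then $\mathsf H\asymp1/\Psi_{\chi,\beta}$.*

**Remark 2.** A run of duration $s$ has weight $e^{-\chi s}$, and $v(\varepsilon,s)$ is comparable to the fraction of the unit ball that it carries into $\mathcal O_\varepsilon$. The lower limit $\sigma$ reflects two obstructions. Delays can keep the slowest component of order at least $\bar\delta$ at the start of every run. An exposing pole receives contributions of only one sign, which cannot cancel.

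**Corollary 1.** *Suppose that Assumption 2 holds, and let $\varphi(u)=\chi u+\sum_i(1-a_iu)_+$.*

*(a) For each fixed $\delta>0$, $\mathsf H(\varepsilon,\delta)\asymp\varepsilon^{-\chi/a_1}$, with constants that depend on $\delta$.*

*(b) Suppose that a dominant mode exists, and let $d=\min_{u\ge1/\beta}\varphi(u)$. Then $\mathsf H(\varepsilon,0)\asymp\varepsilon^{-d}$ if the minimizer is unique, and $\mathsf H(\varepsilon,0)\asymp\varepsilon^{-d}/\ell$ otherwise.*

*(c) If also $\beta=\infty$, let $j\in\{0,\dots,n\}$ be the largest index with $a_1+\dots+a_j\le\chi$. Then $d=n$ if $j=n$, and otherwise*

$$d=j+\frac{\chi-a_1-\dots-a_j}{a_{j+1}}.\tag{6}$$

**Remark 3.** Expression (6) has the form of the Kaplan–Yorke dimension [8], with $\chi$ in place of the entropy. A similar balance of singular values appears for self-affine sets [9]. In case (c), the exponent without delay never exceeds $n$. With any fixed delay allowance it is $\chi/a_1$, which is proportional to $1/\tau_d$. The gap is therefore largest in the regime motivating [1], where inference phases are much shorter than the electromechanical time scale.

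### B. Application to a Two-Inverter Grid

**Example 2.** Join two grid-forming inverters, each with inertia $1$ and damping $2$, by a line of unit susceptance. Attach a constant-power data center with demand $u$ radially to the first inverter. Up to constant terms, the angle difference $\theta$ and the frequency sum $\omega$ obey

$$\ddot\theta+2\dot\theta+2\theta=-u,\qquad\dot\omega=-2\omega-u .$$

The poles $-1\pm\mathrm i$ and $-2$ are controllable, so $(a_1,a_2,a_3)=(1,1,2)$. Under Assumption 2(b), Corollary 1 gives the following exponents.

| Workload and timer | Exponent | Value at $\chi=10$ |
|---|---|---|
| Three levels, decode most persistent, $\delta=0$ | $\min\{\chi,\,1+\chi/2,\,3\}$ | 3 |
| Two levels, $\delta=0$ | $\min\{\chi,\,1+\chi/2\}$ | 6 |
| Either workload, fixed $\delta>0$ | $\chi$ | 10 |

## VI. Conclusion

The recurrence radius of [1] can be reduced to zero, and the recurrence time then sets the limit on what can be certified. We found its exact order under arbitrary delays for nondegenerate switched DAEs, and under every delay allowance for transmission models that satisfy Assumption 2 and have a dominant mode. Without a dominant mode, the bounds of Theorem 2 can differ when $\delta$ is zero or shrinks with $\varepsilon$, and we have not determined the order there. Mode-dependent matrices with a punctual timer also remain open.

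## Appendix A. Auxiliary Lemmas

The first lemma is a form of Cramér's classical estimate. Let $S_q$ be the sum of the $T_k$ over the longest initial string of draws with mode $q$, with $S_q=0$ if $q_1\ne q$.

**Lemma 1.** *For $s\ge0$,*

$$e^{-\chi_q(s+\bar T)}\le\mathbb P(S_q>s)\le e^{-\chi_qs}.$$

*If $f_q$ is bounded, the nominal duration of a noninitial run of mode $q$ has density at most $Ce^{-\chi_qs}$.*

**Proof:** By (2), $\prod_{l\le k}\mathbf 1\{q_l=q\}e^{\chi_qT_l}$ is a martingale with mean one. Stop it when $q_k\ne q$ or $T_1+\dots+T_k>s$. The stopped martingale is bounded. Its final value lies in $(e^{\chi_qs},e^{\chi_q(s+\bar T)}]$ if $S_q>s$, and is zero otherwise. This gives both tail bounds.

A run duration is the sum of a variable with density $f_q$ and an independent copy of $S_q$. Its density is thus at most $\|f_q\|_\infty\mathbb P(S_q\ge s-\bar T)$. ∎

An infinite flow interval enters $\mathcal O_\varepsilon$, so in estimating $J_\varepsilon$ we may assume that all delays are finite. Let $W_k$ be the value of $z^\top P_qz$ at the end of the $k$th flow interval. By Assumption 1, this form contracts over that interval by at least the factor $e^{-\mu T_k}$. Young's inequality then gives, as in [1],

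$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\gamma W_k+c_0\tag{7}$$

for a constant $c_0$ and every solution. Call $k$ *good* if $W_k\le(c_0+1)/(1-\gamma)$.

Fix a mode $q$ and an integer $k_0\ge0$. A *trial* launched at a good index consists of the next $k_0$ draws, called its prefix, followed by all draws up to and including the first with a mode other than $q$. It *succeeds* if $\mathcal O_\varepsilon$ is visited during its flow intervals.

**Lemma 2.** *If every trial succeeds with conditional probability at least $\vartheta$ given the past at its launch, then $\mathbb EJ_\varepsilon\le W_0+C/\vartheta$.*

**Proof:** By (7),

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-1+(c_0+1)\mathbf 1\{k\text{ good}\}.$$

Summing up to the stopping time $\min\{J_\varepsilon,N\}$ and letting $N\to\infty$ gives

$$\mathbb EJ_\varepsilon\le W_0+(c_0+1)\,\mathbb E\#\{k<J_\varepsilon:k\text{ good}\}.$$

Launch a trial at the first good index. If a trial launched at $k$ uses $G$ draws, launch the next at the first good index not less than $k+G$. The intervals $[k,k+G)$ cover all good indices. The $i$th trial is launched before $J_\varepsilon$ with probability at most $(1-\vartheta)^{i-1}$, and its conditional mean length is $k_0+1/(1-p_q)$. Summing over $i$ proves the claim. ∎

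## Appendix B. Proof of Theorem 1

**Part (a).** Choose $q$ with $\chi_q/\lambda_q=\kappa$, and take $k_0=0$. States at good indices are bounded. A trial therefore succeeds if its string of $q$'s has nominal duration greater than $\ell/\lambda_q+C$, whatever the delays. By Lemma 1 this has probability at least $c\varepsilon^\kappa$. Lemma 2 gives $\mathbb EJ_\varepsilon\le C\varepsilon^{-\kappa}$.

By exponential stability, the time spent outside $\mathcal O_\varepsilon$ in the $k$th flow interval is at most $C(\ell+W_{k-1})$ for $k\ge1$, and at most $C\ell$ for $k=0$. Summing (7) gives

$$(1-\gamma)\,\mathbb E\sum_{k<J_\varepsilon}W_k\le W_0+c_0\,\mathbb EJ_\varepsilon .$$

The mean hybrid time of the first visit is thus at most $C\ell\varepsilon^{-\kappa}$, uniformly on each bounded set of initial states. Markov's inequality gives UGR for small $\varepsilon$, and hence for all $\varepsilon$.

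**Part (b).** Choose $\rho>0$ so small that $z^\top P_rz\le\rho$ implies $|w_q^*(L_qz+\Delta_{r,q})|\ge c$ for all $r\ne q$. Postpone every jump until $z^\top P_qz\le\rho$. Start in this sublevel set, with $\tau=0$ and $w_q^*z\neq0$.

Every run then begins in a fixed bounded set with $|w_q^*z|\ge c$. Since $z^\top P_qz$ decreases exponentially along the run, its total delay is at most $C$. Also, $|w_q^*z|$ decays at exactly the rate $\lambda_q$. So a run of mode $q$ can reach $\mathcal O_\varepsilon$ only if its nominal duration exceeds $\ell/\lambda_q-C$.

Lemma 1 and a union bound over the mode and first draw of that run give $\mathbb P(J_\varepsilon\le N)\le CN\varepsilon^\kappa$ for $N\ge1$. Take $N=\lfloor\varepsilon^{-\kappa}/(2C)\rfloor$. ∎

## Appendix C. Proofs for the Transmission System

The function $v$ is nondecreasing in $s$, and $v(C\varepsilon,s)\le C^nv(\varepsilon,s)$ for $C\geq1$. Hence $\Psi$ changes by at most a constant factor when $\varepsilon$ is multiplied by a constant or $\sigma$ is moved by a bounded amount.

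We may therefore choose coordinates in which $F$ is block diagonal, with blocks $-a_i$ or $\left[\begin{smallmatrix}-a_i&\omega_i\\-\omega_i&-a_i\end{smallmatrix}\right]$ ordered by rate. On each block, $e^{Ft}$ is $e^{-a_it}$ times an orthogonal matrix.

Consider $N$ consecutive flow intervals or runs, numbered backward in time, with modes $r_1,\dots,r_N$. Suppose that they began $s_1<\dots<s_N$ time units ago, the earliest from the state $y$. The present error is

$$z=\sum_{l=1}^{N-1}e^{Fs_l}(x_{r_{l+1}}-x_{r_l})+e^{Fs_N}(y-x_{r_N}).\tag{8}$$

For fixed $N$ and bounded $y$, increasing each $s_l$ by at most $N\bar\delta$ changes $z$ by at most

$$C\bar\delta e^{-a_1s_1}.\tag{9}$$

### A. The Lower Bound in Theorem 2

We bound small-ball probabilities through the Fourier transform, following Esseen [10]. We also use van der Corput's lemma [11, Ch. VIII, Prop. 2]: if $\phi$ is smooth and real, $k\ge2$, and $|\phi^{(k)}|\ge\Lambda$ on an interval, then the integral of $e^{\mathrm i\phi}$ over that interval has modulus at most $C_k\Lambda^{-1/k}$.

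**Lemma 3.** *Fix $K\ge2n^2$, and let $d_1,\dots,d_K$ be differences of distinct equilibria. For all $y\in\mathbb R^n$ and $s\ge0$,*

$$\operatorname{vol}\Big\{t\in[0,s]^K:\Big|\sum_le^{Ft_l}d_l-y\Big|<\varepsilon\Big\}\le C\,v(\varepsilon,s)\big(1+\log_+(\varepsilon e^{a_1s})\big)^K.$$

**Proof:** Replace $t_l$ by $s-t_l$ and multiply by $e^{-Fs}$. The condition then places $X=\sum_le^{-Ft_l}d_l$ in a box with half-sides $\rho_i=\varepsilon e^{a_is}$. Let $\nu$ be the image of Lebesgue measure on $[0,s]^K$ under $X$. Majorizing the indicator of the box by a Gaussian gives

$$\nu(\text{box})\le C\int_{\mathbb R^n}|\hat\nu(\xi)|\prod_i\rho_ie^{-\rho_i^2\xi_i^2/2}\,d\xi.\tag{10}$$

Let $\phi(t)=\xi^\top e^{-Ft}d_l$. The vectors $Fd_l,\dots,F^nd_l$ form a basis. On $[0,1]$ we therefore have

$$\max_{1\le k\le n}|\phi^{(k)}(t)|\ge c|\xi|,\qquad \max_{1\le k\le n+1}|\phi^{(k)}(t)|\le C|\xi|.$$

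Thus $[0,1]$ splits into a bounded number of intervals, on each of which a single derivative of order $k\in\{1,\dots,n\}$ has modulus at least $c|\xi|/2$. Use van der Corput's lemma if $k\ge2$, and integration by parts if $k=1$. The integral of $e^{\mathrm i\phi}$ over any subinterval of $[0,1]$ then has modulus at most $C\min\{1,|\xi|^{-1/n}\}$.

On $[j,j+1]$ the same bound holds with $\xi$ replaced by $e^{-F^\top j}\xi$, whose norm is at least $e^{a_1j}|\xi|$. Summing over $j\geq0$ gives, uniformly in $s$,

$$\Big|\int_0^se^{\mathrm i\phi(t)}dt\Big|\le C\big(1+\log_+|\xi|^{-1}\big)(1+|\xi|)^{-1/n}.$$

The transform $\hat\nu$ is a product of $K\ge2n^2$ such integrals, so

$$|\hat\nu(\xi)|\le C\big(1+\log_+|\xi_1|^{-1}\big)^K\prod_i(1+|\xi_i|)^{-2}.$$

With this bound, (10) factors over the coordinates. Coordinate $i\ge2$ contributes at most $C\min\{1,\rho_i\}$. The first contributes at most $C\rho_1$ if $\rho_1\le1$. If $\rho_1>1$, rescaling $\xi_1$ by $\rho_1$ bounds it by $C(1+\log\rho_1)^K$. ∎

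Let $\mathcal X$ be the set of states reachable from the equilibria under arbitrary switching. It is bounded. For each real left eigenvector $w$, the value of $w^\top y$ on $\mathcal X$ lies between the least and greatest of the $w^\top x_q$.

Fix an even integer $M>2\chi/a_1$, and put $N=M+2n^2+1$.

**Lemma 4.** *Start at $y\in\mathcal X$ and perform $N$ runs without delay, conditioned on their modes. With the notation of (8),*

$$\mathbb P\big(|z|<\varepsilon,\ \bar\delta e^{-a_1s_N}\le\varepsilon\big)\le C\,\Psi_{\chi,\beta}(\varepsilon,\delta).$$

**Proof:** Given the modes, the run durations are independent. By Lemma 1, $(s_1,\dots,s_N)$ has density at most $Ce^{-\chi s_N}$. Let $q=r_1$, and define $\sigma$ by (5) with $\beta_q$ in place of $\beta$. Then $\sigma\le\ell/a_1$. Since $\beta_q\le\beta$, it suffices to prove the bound with $\Psi_{\chi,\beta_q}$.

*The part with $s_N\ge\sigma$.* Fix $s_N=s$ and apply Lemma 3 to the other $N-1$ variables. This part is at most

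$$C\int_\sigma^\infty e^{-\chi s}v(\varepsilon,s)\big(1+(a_1s-\ell)_+\big)^{N-1}ds\le C\Psi_{\chi,\beta_q}.$$

Indeed, the last factor equals one for $s\le\ell/a_1$. Beyond that point $v=1$, and the integral has order $e^{-\chi\ell/a_1}$ with or without the factor.

*The part with $s_N<\sigma$.* This is empty unless $\sigma=\ell/\beta_q>0$. In that case write $b=\beta_q$, and choose the exposing eigenvector so that $w^\top(x_r-x_q)>0$ for $r\ne q$. With $s_0=0$,

$$w^\top z=e^{-bs_N}w^\top(y-x_q)+\sum_{l=1}^N\big(e^{-bs_{l-1}}-e^{-bs_l}\big)w^\top(x_{r_l}-x_q).$$

All terms are nonnegative. Hence $|z|<\varepsilon$ forces

$$s_l-s_{l-1}\le C\varepsilon e^{bs_l}\quad\text{whenever }r_l\ne q.\tag{11}$$

Let $m_l(t)$ be the volume of the ordered tuples $(s_1,\dots,s_{l-1})$ that satisfy (11) up to index $l$ when $s_l=t$. Since $r_2\ne q$, we have $m_2(t)\le C\varepsilon e^{bt}$. If $m_l(t)\le C(\varepsilon e^{bt})^h$ with $h\ge1$, then

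$$m_{l+1}(t)\le\int_0^tm_l\le C(\varepsilon e^{bt})^h.$$

When $r_{l+1}\ne q$, condition (11) shortens the range of integration and raises $h$ by one. At least $M/2$ of $r_1,\dots,r_M$ differ from $q$. So, for $s_N=s<\sigma$, the admissible $(s_1,\dots,s_M)$ have volume at most $C(\varepsilon e^{bs})^{M/2}$.

For each such tuple, apply Lemma 3 to $s_{M+1},\dots,s_{N-1}$. Since $\varepsilon e^{bs}=e^{-b(\sigma-s)}$ and $Mb/2>\chi$, this part is at most

$$C\int_0^\sigma e^{-\chi s}v(\varepsilon,s)e^{-Mb(\sigma-s)/2}ds\le Ce^{-\chi\sigma}v(\varepsilon,\sigma)\le C\Psi_{\chi,\beta_q}.\qquad∎$$

**Proof of the lower bound.** Let $\pi_1$ project onto the first block. In mode $q$, postpone the jump for as long as

$$|\pi_1(x-x_r)|<\eta\bar\delta\quad\text{for some }r\ne q .$$

This condition puts $|\pi_1(x-x_q)|$ within $\eta\bar\delta$ of the positive number $|\pi_1(x_r-x_q)|$. Along a run, $|\pi_1(x-x_q)|$ decays at exactly the rate $a_1$. For a small constant $\eta$, the total delay in any run is therefore at most $\bar\delta$. Every noninitial run begins with $|\pi_1z|\ge\eta\bar\delta$.

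Start at an equilibrium and number the runs from zero. Suppose that run $i\ge N$ visits $\mathcal O_\varepsilon$. Since $|z|$ decreases along a run, the run ends in $\mathcal O_\varepsilon$. Its nominal duration $s_1$ must then satisfy

$$\bar\delta e^{-a_1s_1}\le C\varepsilon .$$

Remove the delays from runs $i-N+1,\dots,i$, keeping their starting state $y\in\mathcal X$. By (9), the new final error still has norm less than $C\varepsilon$. The state $y$ is determined by the earlier draws. Conditioning on those draws and on the $N$ modes, Lemma 4 at radius $C\varepsilon$ gives

$$\mathbb P(\text{run }i\text{ visits }\mathcal O_\varepsilon)\le C\Psi_{\chi,\beta}(\varepsilon,\delta).$$

Take $k=\lfloor1/(2C\Psi_{\chi,\beta})\rfloor$, which tends to infinity as $\varepsilon\to0$, uniformly in $\delta$. With probability at least $1/2$, runs $N,\dots,N+k-1$ all avoid $\mathcal O_\varepsilon$.

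The delay rule is a state feedback, and the draws after the first jump of run $N$ are again i.i.d. Hence some state just after that jump is an initial condition from which $\mathbb P(J_\varepsilon\ge k)\ge1/2$. It has $x\in\mathcal X$, so it is admissible once $R\geq\operatorname{diam}\mathcal X$. ∎

### B. The Upper Bound in Theorem 2

Fix $q$ and translate so that $x_q=0$. Let $\pi$ project onto the $m$ coordinates with $a_i<\beta_q$. The next lemma combines Brammer's argument for one-sided controllability [12] with the submersion argument of [3], [4].

**Lemma 5.** *Let $m\ge1$ and let $\mathcal K$ be bounded. There are $k_0$ and $\rho,c>0$ such that the state $\hat x$ reached from any point of $\mathcal K$ after $k_0$ undelayed draws satisfies*

$$\mathbb P(\pi\hat x\in B)\ge c\operatorname{vol}(B\cap\rho\mathbb B)$$

*for every Borel set $B\subset\mathbb R^m$.*

**Proof:** We work with the projected system in $\mathbb R^m$. Let

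$$\mathcal R=\Big\{-\int_0^\infty e^{Ft}F\,\bar x(t)\,dt:\ \bar x(t)\in\operatorname{co}\{x_r:r\in\mathcal Q\}\Big\}.$$

This set is convex and contains $0$.

*Step 1: $0$ is interior to $\mathcal R$.* Otherwise some $\xi\ne0$ satisfies $\xi^\top y\ge0$ on $\mathcal R$. Taking $\bar x=x_r$ on a short interval and zero elsewhere gives $\phi_r(t):=-\xi^\top e^{Ft}Fx_r\ge0$ for all $t\geq 0$ and all $r$.

Let $a$ be the least rate among the blocks on which $\xi$ is nonzero. Then

$$e^{at}\phi_r(t)=\alpha_r+g_r(t)+o(1),$$

where $g_r$ is a real trigonometric polynomial with mean zero. Time averaging gives $\alpha_r\ge0$.

If $\xi$ has a nonzero component $\xi_i$ on a real block of rate $a$, then $\alpha_r=a\xi_i(x_r)_i$. By controllability this is nonzero for $r\ne q$. That eigenvalue then exposes $q$, contradicting $a<\beta_q$.

Otherwise $\alpha_r=0$, and $g_r\not\equiv0$ for $r\neq q$ by Assumption 2(a). A nonzero trigonometric polynomial with mean zero has a negative lower limit. This contradicts $\phi_r\ge0$.

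*Step 2: a density near $0$.* Take $m+1$ draws alternating between $q$ and some $r\ne q$. By (8), their endpoint $\mathcal E(y,s_1,\dots,s_{m+1})$ has derivative $\pm Fe^{Fs_l}x_r$ with respect to $s_l$, for $l\le m$. By controllability, we can make these $m$ vectors independent with $s_{m+1}<t_0$ arbitrarily small. The point $y^0$ with $\mathcal E(y^0,s)=0$ is then close to $0$, so $y^0\in\mathcal R$.

The map $(y,s)\mapsto(y,s_{m+1},\mathcal E)$ is a local diffeomorphism at this point, and the dwell-time densities are bounded below nearby. A change of variables gives the asserted inequality for these $m+1$ draws, uniformly for $y$ in a neighborhood $U$ of $y^0$.

*Step 3: reaching $U$.* Let $\bar x$ represent $y^0$ in the definition of $\mathcal R$. For large $S$, the equation $\dot x=F(x-\bar x(S-t))$ on $[0,S]$ takes all of $\pi\mathcal K$ arbitrarily close to $y^0$.

Approximate this input weakly by a piecewise constant one with values in $\{x_r\}$. By linearity, the endpoint error does not depend on the initial state. Subdivide the pieces into durations less than $t_0$. With positive probability, the draws have these modes and nearly these durations, and so take all of $\pi\mathcal K$ into $U$. Follow them by the draws of Step 2. ∎

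**Proof of the upper bound.** If $\delta\ge1$, then $\Psi_{\chi_q,\beta_q}=\varepsilon^{\chi_q/a_1}/\chi_q$, and Theorem 1(a) applies with every $\lambda_q=a_1$.

Let $\delta<1$. Use trials with the prefix length of Lemma 5, where $\mathcal K$ contains all states at good indices. If $m=0$, use no prefix. The undelayed prefix endpoint $\hat x$ is bounded, and by (9) the actual endpoint is within $C\delta$ of it.

The nominal duration $S$ of the following string of $q$'s is independent of $\hat x$ and distributed as $S_q$. Delays in that string only contract the state further. If $S>0$, the string therefore ends with

$$|z|\le|e^{FS}\pi\hat x|+Ce^{-\beta_qS}+C\delta e^{-a_1S},$$

where the middle term is absent if $\beta_q=\infty$.

Define $\sigma$ by (5) with $\beta_q$. For a suitable constant $C_1$, the last two terms total less than $\varepsilon/2$ when $S>\sigma+C_1$. Given $S$, the first term is less than $\varepsilon/2$ on a box with half-sides $c\min\{1,\varepsilon e^{a_iS}\}$, $i\leq m$. By Lemma 5, the trial succeeds with probability at least

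$$c\,\mathbb E\big[v(\varepsilon,S)\mathbf 1\{S>\sigma+C_1\}\big].$$

The function of $S$ in this expectation is nondecreasing. Applying the lower bound of Lemma 1 to its superlevel sets shows that the probability is at least

$$c\int_{\sigma+C_1}^\infty e^{-\chi_qs}v(\varepsilon,s)\,ds\ge c\,\Psi_{\chi_q,\beta_q}(\varepsilon,\delta).$$

Lemma 2 completes the proof. ∎

### C. Proof of Corollary 1

For fixed $\delta>0$, we have $\sigma=\ell/a_1-O(1)$ for every $\beta_q$, because $\beta_q\ge a_1$. Both bounds of Theorem 2 then have order $\varepsilon^{-\chi/a_1}$. This proves (a).

For $\delta=0$, the substitution $s=u\ell$ gives

$$\Psi_{\chi,\beta}(\varepsilon,0)=\ell\int_{1/\beta}^\infty e^{-\ell\varphi(u)}du .$$

The function $\varphi$ is convex, piecewise linear and eventually increasing. This expression therefore has order $\varepsilon^d$ if the minimizer is unique, and order $\ell\varepsilon^d$ if the minimizers form an interval. This proves (b).

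Away from its breakpoints, $\varphi'(u)=\chi-\sum_{i:\,a_iu<1}a_i$. On $[0,\infty)$ the minimum is thus attained at $u=0$ if $j=n$, and at $u=1/a_{j+1}$ otherwise. Evaluating $\varphi$ there proves (c). ∎
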